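# k-ε-Optimal: quasi-polynomial upper and conditional lower bounds for selecting short ProbLog proofs with negation

Claude

*Autonomous unpublished manuscript*

**Abstract** The success probability of a ProbLog query is often approximated from k of its proofs. Choosing the best k proofs is NP-hard already for proofs of three facts, and the greedy k-optimal algorithm guarantees a fraction $1-1/e$ of the best value. We ask how the length of the proofs affects the cost of reaching a fraction $1-\varepsilon$. We assume that the proofs are listed explicitly, that each consists of at most $w$ possibly negated facts, and that $w$ and $\varepsilon$ are fixed. We give a randomized algorithm that takes time $\exp(O((\log n)^{2^w}))$ on inputs of size $n$, for every k and all fact probabilities. Under the randomized Exponential Time Hypothesis, an exponent of this order is necessary: for each $w\ge3$ and sufficiently small $\varepsilon$, no algorithm takes time $\exp(O((\log n)^\alpha))$ with $\alpha<2^{w-2}$. Under the same hypothesis we obtain the exact exponent, $2^r$, for approximating free games in which each player sees at most $r$ questions.

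**Keywords** Probabilistic logic programming · Approximate inference · Maximum coverage · Free games

## 1 Introduction

In ProbLog (De Raedt et al. 2007), the facts of a logic program hold independently with given probabilities. Every proof of a query requires certain facts to be true and, if the program uses negation, others to be false. The query succeeds when the requirements of at least one proof are met.

Computing the probability of this event is #P-hard, so it is common to keep only k proofs. The k-best strategy keeps the most probable ones (Kimmig et al. 2011). Renkens et al. (2012) observed that these can be redundant, and posed the *k-optimal problem* of finding the k proofs whose disjunction is most probable. They proved it NP-hard for proofs of three facts, and showed that greedy selection reaches $1-1/e$ times the optimum.

For arbitrary coverage problems this ratio is the best possible in polynomial time unless P = NP (Feige 1998). Approximation schemes are known under various restrictions. For bounded VC dimension they take time exponential in k (Badanidiyuru et al. 2012; Bhore et al. 2026). For the volume of a union of anchored boxes or fat objects they require a fixed dimension (Bringmann et al. 2017; Bhore et al. 2026), which here would mean a fixed number of facts. Results on sparsification bound the number of short proofs needed to approximate the whole query (Ré and Suciu 2008; Gopalan et al. 2013), but do not compete with the best set of a prescribed size.

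In this paper we study the role of the length of a proof, which ProbLog users often bound, for instance by limiting the length of paths in a network. Suppose that the proofs are listed in an input of size $n$, and that each has at most $w$ possibly negated facts, with $w$ fixed. We prove two results.

- For every fixed $\varepsilon>0$, a randomized algorithm, k-ε-optimal, reaches $1-\varepsilon$ times the optimum in time $\exp(O((\log n)^{2^w}))$.
- For $w\ge3$ and a sufficiently small $\varepsilon$ depending on $w$, the exponent $2^w$ cannot be replaced by any $\alpha<2^{w-2}$, unless the randomized Exponential Time Hypothesis fails.

In both bounds, each additional fact squares the logarithm of the running time.

The closest earlier work concerns free games, in which every player receives its own independent question. Aaronson et al. (2014) showed that their value can be approximated in time $\exp(O((\log n)^2))$, and that the exponent 2 is optimal under the Exponential Time Hypothesis. Later work refined the dependence on the accuracy (Manurangsi and Raghavendra 2017; Golowich 2026). Longer proofs lead to games in which players share questions, and we show that $r$ questions per player give the exponent $2^r$. Related optimization problems on dense hypergraphs have been treated by regularity methods, for a constant number of possible answers and with tower-type bounds (Karpinski and Markó 2015).

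Several ingredients are borrowed. Replacing a solution batch by batch with best responses to a sample goes back to Goldreich et al. (1998). We control two objectives at once with the steering argument of Blackwell (1956). The lower bound uses the recursion from univariate to bivariate polynomials of Ben-Sasson and Sudan (2008).

Sect. 2 fixes the notation and Sect. 3 describes the algorithm. Sect. 4 proves the lower bound and then the guarantee of the algorithm. Sect. 5 concludes.

## 2 Background

We first recall proofs and their selection, and then introduce the games used in the lower bound.

### 2.1 ProbLog

The ground probabilistic facts of a program are independent Boolean variables. More generally, we allow finitely many independent variables with finite domains, which also covers the choices made by annotated disjunctions.

A *literal* states that one variable takes one value, so a fact $f$ has the literals $f$ and $\neg f$. Literals of probability zero are discarded. A *conjunction* $C$ is a set of literals on distinct variables. Its *length* is $|C|$, and its probability $p(C)$ is the product of the probabilities of its literals. We identify a proof with the conjunction that it requires.

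A *world* $W$ is the set of literals made true by an assignment to all variables. We write $W^C$ for the world obtained by overwriting the variables of $C$ so that $C$ becomes true. If $W$ is random, then $W^C$ is distributed as a random world conditioned on $C$.

For a set $A$ of conjunctions, $\mathrm P(A)$ is the probability that some member is true. The *weight* of $A$ is $\mathrm{wt}(A)=\sum_{C\in A}p(C)$.

### 2.2 k-Optimal

We consider the following problem.

**Given:** the rational probabilities of the literals, a list $V$ of nonempty proofs of length at most $w$, and an integer $k\ge1$.

**Find:** a set $A\subseteq V$ of at most k proofs that maximizes $\mathrm P(A)$.

We write $p^*$ for the maximum and $n$ for the size of the input in bits. The greedy algorithm of Renkens et al. (2012) repeatedly adds the proof with the largest *added probability* $\mathrm P(A\cup\{T\})-\mathrm P(A)$.

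*Example 1* Let $x,y,u_1,u_2$ have probability $1/2$, let $k=2$, and let the proofs be $x\wedge u_1$, $x\wedge u_2$ and $y\wedge\neg u_2$. If the greedy algorithm starts with the first proof, it ends with probability $7/16$. The last two proofs exclude each other and give $1/2$. Negation thus rewards two proofs for agreeing on which fact to use.

### 2.3 Free games

A *free game* has a constant number of independent, uniformly distributed questions and a constant number of players. Each player sees a fixed subset of the questions, its *view*, and gives an answer from a finite set. Views may overlap. An explicit table specifies which combinations of questions and answers win.

A *strategy* fixes the answer of each player for all values of its view. The *value* of the game is the highest winning probability of a strategy, and its *depth* is the size of the largest view.

## 3 k-ε-Optimal

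We explain the idea of the algorithm before defining its decoding step and its main loop. Throughout, $w$ and $\varepsilon$ are constants.

### 3.1 Intuition

Suppose that we remove a small random batch of the longest proofs from a good solution. We can find an almost equally good batch if we know the added probability of each candidate $C$, and this can be estimated from $O(\log n)$ sampled worlds.

The information that $C$ needs about a sample can be divided among its proper subsets. A subset $D$ lists the selected proofs that extend $D$ and are true once $D$ is forced to be true. We can therefore forget the longest proofs, at the price of attaching labels to shorter conjunctions.

The same step applies to labels. Choosing among $2^b$ labels takes about $b$ samples, and each sample records labels of $b$ bits. Hence the conjunctions lose one literal while the label length is squared. After $w$ rounds only the label of the empty conjunction remains, and we try all its values.

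### 3.2 Decoding

Fix a scale $Z\in(0,1]$, which will be an estimate of $p^*$. Put $\tilde p(\emptyset)=Z$, and $\tilde p(D)=p(D)$ for $D\ne\emptyset$. The *load* of a set $S$ of conjunctions on a conjunction $D$ is

$$\ell_S(D)=\sum_{C\in S,\ C\ne\emptyset,\ C\supseteq D}\frac{p(C)}{\tilde p(D)}.$$

A *$(j,b)$-labeling* $\sigma$ is a partial map from conjunctions of length at most $j$ to strings of at most $b$ bits. It is *$M$-sparse* if all loads of its domain are at most $M$. We write $\sigma+(C,a)$ for $\sigma$ extended with the label $a$ at $C$.

A *score* is a function $\Phi(W,\sigma)\in[0,1]^2$ that depends on $\sigma$ only through its restriction to the conjunctions true in $W$. Its expectation over $W$ is written $\bar\Phi(\sigma)$.

A *decoder* $\Delta$ for $\Phi$ turns a labeling $\tau$ of conjunctions shorter than $j$ into a $(j,b)$-labeling. It has a sample size $s$ and an accuracy $\xi$, where $1/\xi$ is an integer. Put $t=\xi^{-3}$. A conjunction $C$ of length $j$ is *light* if $p(C)/\tilde p(D)\le1/t$ for all $D\subsetneq C$, and *heavy* otherwise.

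The decoder makes its random choices once, independently. It gives each light conjunction a uniform colour in $\{1,\dots,t\}$, and samples worlds $W_{il}$ for $i\le t$ and $l\le s$. It reads the label $\tau(D)$ as a record with the following optional fields:

- an *own label* for $D$;
- *stored pairs* $(C,a)$, which give labels to heavy conjunctions;
- a *sample list* of pairs $(C',a')$ for each $(i,l)$;
- a *cutoff* for each colour $i$;
- if $D=\emptyset$, a *direction* $\theta_i\in[-1,1]^2$ for each colour $i$.

Algorithm 1 computes the label of $C$ in $\Delta\tau$. Absent lists are empty, and malformed or conflicting records produce no label. Keys are compared lexicographically, using a fixed order on conjunctions.

**Algorithm 1** decode($\tau,C$)

```
 1: if |C| < j then return the own label of C, if any
 2: if C is heavy then return its label stored at a proper subset, if any
 3: i ← colour of C
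 4: for l = 1..s do
 5:     σ_l ← the own labels of the proper subsets of C,
              together with their sample lists for (i,l)
 6: for each string a of at most b bits do
 7:     g(C,a) ← average over l of
                 θ_i · [Φ(W_il^C, σ_l + (C,a)) − Φ(W_il^C, σ_l)],
                 rounded to a multiple of ξ
 8: a(C) ← the first maximizer of g(C,a)
 9: g(C) ← g(C,a(C));  key(C) ← (−g(C), C)
10: if g(C) > 0 and key(C) ≤ every cutoff for i at a proper subset of C
11:     then return a(C) else return no label
```

The result depends only on the labels of subsets of $C$. Consequently $\Phi(W,\Delta\tau)$ is again a score, and decoders can be chained.

### 3.3 Implementation

The initial score measures both the probability and the size of a solution. Put $L=2\cdot4^w/\varepsilon^3$. For a labeling $\sigma$ let $A=V\cap\operatorname{dom}\sigma$, and define

$$c_A(W)=\sum_{T\in A,\ T\subseteq W}\frac{Z}{k\,p(T)},$$

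$$\Phi_w(W,\sigma)=\Big(\mathbf 1[\text{some }T\in A\text{ is true in }W],\ \min\{1,c_A(W)/L\}\Big).$$

The expectation of $c_A$ is $Z|A|/k$. We call the event $c_A(W)>L$ an *overflow*.

In Algorithm 2, $p_{\max}$ is the largest probability of a proof. The decoder $\Delta_j$ maps $(j-1,b_{j-1})$-labelings to $(j,b_j)$-labelings, where $b_w=\lceil\log n\rceil$ and $b_{j-1}=O(b_j^2)$. The constants are fixed in Sect. 4.2.

**Algorithm 2** k-ε-Optimal

```
1: for Z = p_max, 2·p_max, 4·p_max, ... while Z ≤ min(1, k·p_max) do
2:     for j = w down to 1 do
3:         draw a decoder Δ_j for Φ_j
4:         define Φ_(j−1)(W,τ) = Φ_j(W, Δ_j τ)
5:     for each (0,b_0)-labeling τ do
6:         A ← V ∩ dom(Δ_w ... Δ_1 τ)
7:         A' ← the proofs T in A with estimated P(overflow | T) ≤ 2ε
8:         record a uniformly random subset of A' of size min(k,|A'|)
9: return the recorded set with the highest estimated probability
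```

Line 7 uses sampling with additive error $\varepsilon$. Line 9 uses the polynomial-time estimator of Karp et al. (1989) with relative error $\varepsilon$. We take enough samples that, with probability $0.9$, all estimates in a run meet these bounds.

## 4 Analysis

### 4.1 Hardness

The *randomized Exponential Time Hypothesis* (ETH) implies that no bounded-error algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$ (Impagliazzo et al. 2001). We use two published results.

*Short PCPs* (Dinur 2007). There are a constant $\gamma_0>0$ and a polynomial-time reduction from 3CNF formulas with $m$ clauses to 3CNF formulas with at most $N=m\,(\log m)^{O(1)}$ clauses and variables. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment falsifies at least a fraction $\gamma_0$ of the new clauses.

*Bivariate testing* (Polishchuk and Spielman 1994). Let $F$ be a finite field with $|F|\ge4d$. Let $R,C:F^2\to F$ be such that all $R(y,\cdot)$ and all $C(\cdot,z)$ are polynomials of degree below $d$. If $R$ and $C$ differ on a fraction $\delta<1/16$ of $F^2$, then some polynomial of degree below $d$ in each variable differs from $C$ on a fraction at most $2\delta$.

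Fix $r\ge1$ and a formula produced by the first result. Put $h=\lceil N^{1/2^r}\rceil$ and $N_i=h^{2^{r-i}}$. Let $F$ be a prime field with $4N_0\le|F|\le8N_0$.

**Definition 1** A *polynomial game of depth $i$* has independent uniform questions in $F$, players and tests.

- The players have distinct views, each of size $i$. An answer is a tuple of univariate polynomials of degree below $N_i$.
- The tests have distinct *scopes*, each a set of $i+1$ questions. A test concerns one or two players whose views lie in its scope.
- Given the values $x$ of its scope, a test reads values $g(v)$, where $g$ is a specified polynomial in one of these answers and $v$ depends on $x$. It accepts or rejects based on $x$ and the values read.

The numbers of questions, players, tests, polynomials and values read depend only on $i$. The *error* of a strategy is the sum of the rejection probabilities of the tests.

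**Lemma 1** *For each $i\le r$ there are a constant $\gamma>0$ and a polynomial game of depth $i$, with tests computable in polynomial time, such that the following holds. If the formula is satisfiable, some strategy has error 0. Otherwise every strategy has error at least $\gamma$.*

*Proof* For $i=0$, identify the variables of the formula with distinct elements of $F$. A single player, with an empty view, answers a polynomial $g$ of degree below $N_0$. Variable $v$ is read as true if $g(v)\neq0$, so by interpolation every assignment can be expressed. A single question, taken modulo the number of clauses, selects the clause to be tested. Each clause receives at least half of its uniform probability, so $\gamma=\gamma_0/2$ works.

Now take a game of depth $i<r$ and put $d=N_{i+1}$. The identity $g(v)=G(v,v^d)$ gives a bijection between the polynomials $g$ of degree below $d^2=N_i$ and the polynomials $G$ of degree below $d$ in each of two variables.

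For each old player $\pi$, with view $S_\pi$, introduce new questions $y_\pi$ and $z_\pi$. The new players and their intended answers are as follows.

- The *row player* of $\pi$ sees $S_\pi\cup\{y_\pi\}$ and answers $G(y_\pi,\cdot)$ for each polynomial of $\pi$.
- The *column player* of $\pi$ sees $S_\pi\cup\{z_\pi\}$ and answers $G(\cdot,z_\pi)$ for each polynomial of $\pi$.
- The *opener* of an old test $e$ sees its scope $S_e$ and answers the row $G(v,\cdot)$ for each value $g(v)$ that $e$ reads.

There are two kinds of new tests.

1. For each $\pi$, a test with scope $S_\pi\cup\{y_\pi,z_\pi\}$ checks that each row evaluated at $z_\pi$ equals the corresponding column evaluated at $y_\pi$.
2. For each old test $e$ and each player $\pi$ of $e$, there is a test with scope $S_e\cup\{z_\pi\}$. It evaluates each row of the opener at the corresponding point $v^d$ and checks that $e$ accepts these values. For each value $g(v)$ read from $\pi$, it also checks that the opener's row at $z_\pi$ equals the corresponding column at $v$.

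The new views are distinct and have size $i+1$. The new scopes are distinct and have size $i+2$. The intended answers turn a strategy of error 0 into one of error 0.

Conversely, take any new strategy. Let $\delta_\pi(x)$ be the rejection probability of the first test for $\pi$, given values $x$ for $S_\pi$. For each polynomial of $\pi$ there is then a $G$ such that the answered column differs from $G(\cdot,z)$ for at most a fraction $16\delta_\pi(x)$ of the values $z$. This is trivial if $\delta_\pi(x)\ge1/16$. Otherwise it follows from bivariate testing, because distinct polynomials of degree below $d$ differ on at least $3/4$ of $F$. The polynomials $G(v,v^d)$ define an old strategy.

Suppose that an old test $e$ rejects this strategy at $x$. If every row of the opener equals the corresponding $G(v,\cdot)$, then the tests of the second kind for $e$ always reject at $x$. Otherwise some row differs from $G(v,\cdot)$ at $3/4$ of the points $z$ or more. At each such point, either the new test rejects or the column differs from $G(\cdot,z)$. In both cases

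$$\tfrac34\le\sum_{\pi\text{ of }e}\Big(\Pr_{z_\pi}[\text{test }(e,\pi)\text{ rejects at }x]+16\,\delta_\pi(x|_{S_\pi})\Big).$$

Averaging over $x$ and summing over $e$ shows that the old error is at most a constant times the new error. □

We now use the game of depth $r$ and its constant $\gamma$. Each of its tests concerns two players, and accepts their answers $a,a'$ exactly when $\phi(x,a)=\psi(x,a')$. Here $\phi$ and $\psi$ list the field elements to be compared, except that $\phi=\bot$ when the values claimed by an opener are not accepted. They take values in $F^c\cup\{\bot\}$ for a constant $c$.

For each test $e$ and each $x\in F^{S_e}$, draw an independent, uniformly random subset $B$ of $F^c\cup\{\bot\}$. An answer $a$ of the first player is *good* for $(e,x)$ if $\phi(x,a)\in B$. An answer $a'$ of the second player is good if $\psi(x,a')\notin B$. A strategy *serves* $(e,x)$ if at least one of its two answers is good.

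**Lemma 2** *If the formula is satisfiable, some strategy serves all pairs $(e,x)$. Otherwise, with probability $1-o(1)$, every strategy leaves at least $\gamma|F|^{r+1}/8$ pairs unserved.*

*Proof* A pair with $\phi=\psi$ is always served. If the formula is unsatisfiable, a fixed strategy has at least $\gamma|F|^{r+1}$ pairs with $\phi\ne\psi$, and these are unserved independently with probability $1/4$. By the Chernoff bound, the claim fails for this strategy with probability at most $\exp(-\gamma|F|^{r+1}/32)$. There are $\exp(O(h|F|^r\log|F|))$ strategies. Since $|F|\ge h^2$, a union bound completes the proof. □

**Theorem 1** *Assume the randomized ETH. For every $w\ge3$ there is an $\varepsilon>0$ such that, for every $\alpha<2^{w-2}$, no randomized algorithm finds with probability $2/3$ a solution of probability at least $(1-\varepsilon)p^*$ in time $\exp(O((\log n)^\alpha))$. This holds even for Boolean facts and proofs of length at most $w$ with at most one negated fact each.*

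*Proof* Take $r=w-2$ and let $Q$ be the number of questions. If some pair $(e,x)$ has no good answer, the formula is unsatisfiable and we stop. Let $K\ge Q$ be a large integer constant, and put $\lambda=1/(8K)$ and $p=\lambda/|F|$. We introduce three kinds of facts:

- a *question fact* of probability $p$ for each question and each of its values;
- $K|F|$ *anchor facts* of probability $p$;
- a fact $u(\pi,x,a)$ of probability $1/2$ for each player $\pi$, each $x\in F^{S_\pi}$ and each answer $a$.

Facts of the first two kinds are called *rare*. Their probabilities sum to at most $1/4$. For an assignment $x$ to some questions, let $[x]$ be the conjunction of the corresponding question facts. The proofs, each given by one ProbLog rule, are as follows.

- For any two distinct anchor facts $o,o'$ there is a *blocker* $o\wedge o'$.
- For each $\pi$, each $x\in F^{S_\pi}$ and each anchor fact $o$, an *anchor cell* contains the proofs $[x]\wedge o\wedge\neg u(\pi,x,a)$ for all answers $a$.
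- For each pair $(e,x)$, a *test cell* contains the proofs $[x]\wedge u(\pi,x|_{S_\pi},a)$, where $\pi$ is a player of $e$ and $a$ is a good answer of $\pi$.

All proofs have length at most $r+2=w$. The proofs of a cell share $r+1$ rare facts, and different cells have different sets of rare facts. Let k be the number of blockers plus the number of cells. Call a solution *regular* if it contains all blockers and exactly one proof from each cell.

*Some optimal solution is regular.* Put $\mu=p^{r+1}/3$, and let $A$ maximize $\mathrm P(A)-\mu|A|$ over sets of proofs of any size.

- Adding a missing blocker gains at least $\frac34p^2>\mu$, from the worlds in which only its two rare facts are true.
- Adding a proof to an empty cell gains at least $\frac38p^{r+1}>\mu$ in the same way.
- Removing one of several proofs from a cell loses at most $\frac14p^{r+1}<\mu$.

Hence $A$ is regular and has size k. It therefore maximizes $\mathrm P$ among the sets of size at most k.

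*The probability of a regular solution.* Condition on the set of true rare facts, and call a cell *active* if its rare facts are true. More than $r+1$ question facts are true with probability at most $(Q\lambda)^{r+2}$. Otherwise at most one test cell is active, and there are four cases.

1. Two or more anchor facts are true. The query succeeds through a blocker.
2. At most one anchor fact is true and no test cell is active. If $\nu$ anchor cells are active, they use distinct facts $u$, and the success probability is $1-2^{-\nu}$.
3. No anchor fact is true and a test cell is active. The success probability is $1/2$.
4. Exactly one anchor fact is true and a test cell is active. At most $r+1$ anchor cells are active. If the proof chosen in one of them negates the fact $u$ chosen in the test cell, the success probability is 1. Otherwise it is at most $1-2^{-r-2}$.

Only the last case depends on the solution. Let $\beta$ be the total contribution of the four cases when the last one always gives 1. This number can be computed in time polynomial in $|F|$.

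If the formula is satisfiable, take a strategy that serves every pair. In each anchor cell choose the answer of the strategy, and in each test cell choose one of its good answers. Then $p^*\ge\beta$.

If the formula is unsatisfiable, assume the conclusion of Lemma 2 and take any regular solution. For each anchor fact $o$, the choices in the anchor cells of $o$ form a strategy. If this strategy does not serve $(e,x)$, then the fact chosen in the test cell $(e,x)$ is not negated in any anchor cell of $o$. The probability that $o$ and $[x]$ are exactly the true rare facts is at least $\frac34p^{r+2}$. Therefore

$$
\begin{aligned}
p^*&\le\beta-K|F|\cdot\frac{\gamma|F|^{r+1}}8\cdot\frac34p^{r+2}\cdot2^{-r-2}+(Q\lambda)^{r+2}\\
&\le\beta-2^{-r-9}\gamma\lambda^{r+1}+(Q\lambda)^{r+2}.
\end{aligned}
$$

For a large enough $K$, this is at most $\beta-4\varepsilon$, where $\varepsilon>0$ depends only on $w$.

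We can thus decide satisfiability by running the supposed algorithm a constant number of times and estimating the probabilities of its outputs within $\varepsilon$ by sampling. The instance has size, and construction time, $\exp(O(h\log N))$. For $\alpha<2^r$ the total time is $2^{o(m)}$, a contradiction. □

### 4.2 Quality of the approximation

We begin with two lemmas on conditional probabilities. They will provide a sparse solution to start from and justify line 7 of Algorithm 2.

**Lemma 3** *For every event $E$ and every $\gamma>0$ there is a set $\mathcal R$ of conjunctions, of weight at most $4^w\mathrm P(E)/\gamma^2$, such that every conjunction $T$ of length at most $w$ satisfies the following.*

1. *If $\mathrm P(E\mid T)\ge\gamma$, then $T$ contains a member of $\mathcal R$.*
2. *If $|\mathrm P(E\mid T)-\mathrm P(E)|\ge\gamma$, then $T$ contains a nonempty member of $\mathcal R$.*

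*Proof* Write $\mathbf 1_E=\sum_If_I$ in the orthogonal decomposition of Efron and Stein (1981). Here $f_I$ depends only on the variables in $I$, and the conditional expectation of $\mathbf 1_E$ given the variables in $J$ is $\sum_{I\subseteq J}f_I$. For a conjunction $R$ on the variables $I$, let $f(R)$ be the value of $f_I$ at $R$. Then

$$\mathrm P(E\mid T)=\sum_{R\subseteq T}f(R),\qquad f(\emptyset)=\mathrm P(E),\qquad\sum_Rp(R)f(R)^2=\mathrm P(E).$$

Take $\mathcal R=\{R:|f(R)|\ge\gamma/2^w\}$. □

**Lemma 4** *For every $\varepsilon>0$ there is an $\eta\in(0,1)$, depending only on $w$ and $\varepsilon$, with the following property. Let $A$ be a set of conjunctions of length at most $w$, and let $E$ be an event on which some member of $A$ is true. If $\mathrm P(E\mid T)\le\eta$ for all $T\in A$, then $\mathrm P(E)\le\varepsilon\mathrm P(A)$.*

*Proof* For $v\le w$, let $a_v$ be the supremum of $\mathrm P(E)$ over all instances of the hypothesis with lengths at most $v$. Then $a_0\le\eta$.

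For a conjunction $R$, let $E_R$ be the event that $E$ holds and some member of $A$ containing $R$ is true. After conditioning on $R$, this event and the conjunctions $T\setminus R$, for $R\subseteq T\in A$, again satisfy the hypothesis. Hence $\mathrm P(E_R)\le p(R)a_v$, and $\mathrm P(E_R)\le p(R)a_{v-1}$ if $R\ne\emptyset$.

Let $v\ge1$ and suppose that $\beta=\mathrm P(E)>2\eta$. By the second part of Lemma 3 with $\gamma=\beta/2$, the event $E$ is covered by events $E_R$ for nonempty $R$ of total weight at most $4^{w+1}/\beta$. Thus $\beta^2\le4^{w+1}a_{v-1}$. It follows that

$$a_v\le\max\{2\eta,\ 2^{w+1}\sqrt{a_{v-1}}\},$$

so $a_w\to0$ as $\eta\to0$.

Finally, apply the first part of Lemma 3 with $\gamma=1$ to the event that some member of $A$ is true. The resulting events $E_R$ cover $E$, and so $\mathrm P(E)\le4^wa_w\mathrm P(A)$. □

The next lemma shows that one round of decoding loses little. Norms are Euclidean.

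**Lemma 5** *For all $M\ge1$ and $\delta>0$ there are constants $\xi,K,K',M'$, depending only on $w,M,\delta$, with the following property. Let $1\le j\le w$ and $b\ge\log n$. Let $\Phi$ be a score and $\sigma$ an $M$-sparse $(j,b)$-labeling. Draw a decoder $\Delta$ with accuracy $\xi$ and $s=Kb$. With probability at least $1-\delta$, there is an $M'$-sparse $(j-1,K'b^2)$-labeling $\tau$ with*

$$\|\bar\Phi(\Delta\tau)-\bar\Phi(\sigma)\|\le\delta Z.$$

*Proof* Constants in $O(\cdot)$ depend only on $w$ and $M$. We replace the light conjunctions of $\sigma$ one colour at a time, and then encode the result.

*Step 1: small batches.* Let $B_i$ be the set of light conjunctions of colour $i$ in $\operatorname{dom}\sigma$. Take a light $C\in\operatorname{dom}\sigma$ and $D\subsetneq C$. Given that $C$ has colour $i$, the expectation of $\ell_{B_i}(D)$ is at most $(M+1)/t$. So this load exceeds $\xi^2$ with probability $O(\xi)$.

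Delete every $C$ for which this happens for some $D$. The expected deleted weight is $O(\xi)Z$, so with probability $1-O(\sqrt\xi)$ the deleted weight is at most $\sqrt\xi Z$. Call the resulting labeling $\sigma_0$, and keep the name $B_i$ for the remaining batches. Changing the label of $C$ affects the score only in worlds where $C$ is true. Hence

$$\|\bar\Phi(\sigma_0)-\bar\Phi(\sigma)\|=O(\sqrt\xi)Z,\qquad\ell_{B_i}(D)\le\xi^2\quad\text{for }|D|<j.\tag1$$

Put $m_i=\mathrm{wt}(B_i)+Z/t$. Then $m_i\le2\xi^2Z$ and $\sum_im_i\le(M+1)Z$.

We will obtain $\sigma_i$ from $\sigma_{i-1}$ by replacing $B_i$ with a labeled set $B'_i$ of light conjunctions of colour $i$, such that

$$\mathrm{wt}(B'_i)\le m_i,\qquad\ell_{B'_i}(D)\le2\xi\quad\text{for }|D|<j.\tag2$$

The union $\mathcal F$ of $\operatorname{dom}\sigma$ and all new batches then has loads at most $M_1=M+2\xi t$.

*Step 2: estimates.* Suppose that $\sigma_{i-1}$ has been constructed, and let $\rho$ be $\sigma_{i-1}$ without $B_i$. It labels no light conjunction of colour $i$. For such a conjunction $C$ and a label $a$, put

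$$G(C,a)=\mathbb E\big[\Phi(W^C,\rho+(C,a))-\Phi(W^C,\rho)\big].$$

Let $e_{i-1}=\bar\Phi(\sigma_0)-\bar\Phi(\sigma_{i-1})$. Let $\theta_i$ be $e_{i-1}/\|e_{i-1}\|$ with its coordinates rounded to multiples of $\xi$, or zero if $e_{i-1}=0$.

For $|D|<j$, consider the list of all pairs $(C',\rho(C'))$ with $D\subsetneq C'\subseteq W_{il}^D$. Its expected length is at most $\ell_{\operatorname{dom}\rho}(D)\le M_1$. Call $D$ a *hub* if the expected length is at least $\xi$. We use this list as the sample list of $D$ for $(i,l)$ if $D$ is a hub and the length is at most $M_1/\xi$. Otherwise we use the empty list. For each $D$, Markov's inequality shows that an entry is lost with probability at most $\xi$.

Let $C'\in\operatorname{dom}\rho$ be true in $W_{il}^C$. Since $C'\ne C$ and $|C'|\le|C|$, the set $D=C'\cap C$ is a proper subset of $C$. Either $C'=D$, or $D\subsetneq C'\subseteq W_{il}^D$. We take the labels of $\sigma$ on conjunctions shorter than $j$ as own labels. Then, except with probability $2^w\xi$, the labeling assembled in line 5 of Algorithm 1 agrees with $\rho$ on all conjunctions true in $W_{il}^C$.

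The worlds $W_{i1},\dots,W_{is}$ are independent of $\rho$ and $\theta_i$, and there are $2^{O(b)}$ pairs $(C,a)$. For a large enough $K$, Hoeffding's inequality and a union bound show that, except with probability $\xi/t$,

$$|g(C,a)-\theta_i\cdot G(C,a)|=O(\xi)\quad\text{for all these pairs.}\tag3$$

*Step 3: the new batch.* Scan the light conjunctions of colour $i$ with $g(C)>0$ in order of increasing key, and hence of decreasing $g(C)$. Accept $C$ into $B'_i$, with label $a(C)$, unless one of its proper subsets has been *closed*. A nonempty $D$ shorter than $j$ is closed once the load of the accepted conjunctions on it reaches $\xi$. The empty conjunction is closed once their weight exceeds $\mathrm{wt}(B_i)$. All accepted conjunctions are light, so (2) holds.

When $D$ is closed, we take the key of the conjunction just accepted as its cutoff for colour $i$. Line 10 of Algorithm 1 then reproduces the scan exactly.

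For $y>0$, let $B(y)$ and $B'(y)$ consist of the members of $B_i$ and $B'_i$ with $g(C)>y$. We claim that

$$\mathrm{wt}(B(y))\le(1+2^w\xi)\,\mathrm{wt}(B'(y)).$$

Stop the scan after the conjunctions with $g(C)>y$. If $\emptyset$ is closed, the claim is clear. Otherwise every member of $B(y)\setminus B'(y)$ contains a closed nonempty $D$. By (1), the members of $B_i$ containing $D$ have weight at most $\xi^2p(D)$. The members of $B'(y)$ containing $D$ have weight at least $\xi p(D)$. Summing over the closed $D$ counts each member of $B'(y)$ at most $2^w$ times, which proves the claim.

We integrate the claim over $y$ and use $g(C,\sigma(C))\le g(C)\le2$. This gives

$$\sum_{C\in B_i}p(C)\,g(C,\sigma(C))\le\sum_{C\in B'_i}p(C)\,g(C,a(C))+O(\xi)m_i.\tag4$$

*Step 4: the change in score.* Let $B$ be either $B_i$ or $B'_i$, with labels $a_C$. In a world where at most one member of $B$ is true, the effect on $\Phi$ of adding $B$ to $\rho$ is the sum of the effects of its members. If $\nu\ge2$ members are true, the two differ by at most $2\nu$ in each coordinate.

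Group the other members $C'$ by their intersection with $C$. This bounds the expected difference by

$$2\sum_{C\in B}p(C)\sum_{C'\in B\setminus\{C\}}\mathrm P(C'\mid C)\le2\sum_{C\in B}p(C)\sum_{D\subsetneq C}\ell_B(D)=O(\xi)m_i.$$

Hence $\bar\Phi(\rho+B)-\bar\Phi(\rho)$ equals $\sum_{C\in B}p(C)G(C,a_C)$ up to $O(\xi)m_i$.

Put $d_i=\bar\Phi(\sigma_i)-\bar\Phi(\sigma_{i-1})$. By (3) and (4),

$$\theta_i\cdot d_i\ge-O(\xi)m_i.$$

We also have $\|d_i\|=O(m_i)$, and therefore $\|e_{i-1}\|=O(Z)$. By the choice of $\theta_i$, it follows that $e_{i-1}\cdot d_i\ge-O(\xi)Zm_i$. As $e_i=e_{i-1}-d_i$ and $m_i\le2\xi^2Z$, we obtain

$$\|e_i\|^2\le\|e_{i-1}\|^2+O(\xi)Zm_i.$$

Summing over $i$ gives $\|e_t\|=O(\sqrt\xi)Z$. Together with (1), this shows that $\|\bar\Phi(\sigma_t)-\bar\Phi(\sigma)\|=O(\sqrt\xi)Z$ with probability $1-O(\sqrt\xi)$. We choose $\xi$ so small that the error is at most $\delta Z$ and the failure probability at most $\delta$.

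*Step 5: encoding.* Let $\tau$ contain the own labels, sample lists, cutoffs and directions chosen above. Store each heavy $C\in\operatorname{dom}\sigma$, with its label, at one $D\subsetneq C$ with $p(C)/\tilde p(D)>1/t$. Conjunctions with an empty record remain unlabeled. Then $\Delta\tau=\sigma_t$.

A record contains at most $Mt$ stored pairs, and $tKb$ lists of at most $M_1/\xi$ pairs each. A pair takes $O(b)$ bits. Including the remaining fields, the record fits in $K'b^2$ bits for a suitable $K'$.

A nonempty $D\in\operatorname{dom}\tau\setminus\operatorname{dom}\sigma$ is a hub, has a cutoff or stores a pair. In each case $\ell_{\mathcal F}(D)\ge1/t$, that is,

$$p(D)\le t\sum_{C\in\mathcal F,\ C\supseteq D}p(C).$$

Sum this over all such $D$ that contain a given conjunction $D_0$, and divide by $\tilde p(D_0)$. Each $C$ is counted at most $2^w$ times. Hence $\tau$ is $M'$-sparse with $M'=M+2^wtM_1$. □

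**Theorem 2** *For every fixed $w$ and $\varepsilon>0$ there is a randomized algorithm that, given an explicit list of proofs of length at most $w$ and any k, finds with probability at least $2/3$ a set $A$ of at most k proofs with*

$$(1-\varepsilon)p^*\le\mathrm P(A)\le p^*.$$

*Its running time is $\exp(O((\log n)^{2^w}))$.*

*Proof* We show that Algorithm 2 reaches $(1-O(\varepsilon))p^*$ for small $\varepsilon$. The theorem follows by rescaling $\varepsilon$. Since $p_{\max}\le p^*\le\min(1,kp_{\max})$, some iteration has $Z\le p^*<2Z$. We consider that iteration.

*A sparse solution.* Let $A^*$ be optimal, take $\eta$ from Lemma 4, and let $S\subseteq A^*$ maximize $\mathrm P(S)-\eta\,\mathrm{wt}(S)$. Let $E$ be the event that $A^*$ succeeds and $S$ does not. Adding a proof cannot improve $S$, so $\mathrm P(E\mid T)\le\eta$ for all $T\in A^*$. Lemma 4 gives $\mathrm P(S)\ge(1-\varepsilon)p^*$.

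Removing a proof cannot improve $S$ either. So each $T\in S$ is the only true member of $S$ with probability at least $\eta\,p(T)$. These events are disjoint. The members of $S$ containing a nonempty $D$ therefore have weight at most $p(D)/\eta$, and $\mathrm{wt}(S)\le2Z/\eta$. Giving each member of $S$ the empty string defines a $(2/\eta)$-sparse $(w,b_w)$-labeling. The second coordinate of its expected score is at most $Z/L$.

*Decoding.* Apply Lemma 5 for $j=w,\dots,1$ with $\delta=\varepsilon/(wL)$, each time to the labeling and sparsity bound produced by the previous application. This fixes the parameters of the decoders. The lemma applies because the random choices of $\Delta_j$ are independent of that labeling and of $\Phi_j$.

With probability at least $1-\varepsilon/L$, we obtain a $(0,b_0)$-labeling whose expected score is within $\varepsilon Z/L$ of the initial one. Line 5 enumerates it, and the set $A$ in line 6 then satisfies

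$$\mathrm P(A)\ge(1-2\varepsilon)p^*,\qquad\mathbb E\min\{L,c_A(W)\}\le(1+\varepsilon)Z.$$

*Restoring the budget.* The overflow event $O$ has probability at most $2Z/L$. Every proof removed in line 7 has $\mathrm P(O\mid T)>\varepsilon$. By the first part of Lemma 3, some removed proof is true with probability at most $4^w\mathrm P(O)/\varepsilon^2\le\varepsilon Z$. Hence $\mathrm P(A')\ge(1-3\varepsilon)p^*$.

Every remaining proof has $\mathrm P(O\mid T)\le3\varepsilon$, so

$$(1-3\varepsilon)\frac{Z|A'|}k\le\sum_{T\in A'}\frac{Z}{k\,p(T)}\,\mathrm P(T\wedge\neg O)\le\mathbb E\min\{L,c_A(W)\}\le(1+\varepsilon)Z.$$

Line 8 therefore keeps each proof of $A'$ with probability at least $1-4\varepsilon$. Its expected loss is at most $4\varepsilon\mathrm P(A')$, and with probability $0.9$ the loss is at most $40\varepsilon\mathrm P(A')$. Line 9 loses a further factor $1-O(\varepsilon)$. The total failure probability is below $1/3$.

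*Running time.* One evaluation of $\Phi_{j-1}$ decodes $n^{O(w)}$ conjunctions, each with $2^{O(b_j)}$ evaluations of $\Phi_j$. The score $\Phi_w$ takes polynomial time. The algorithm thus takes time $2^{O(b_0+\dots+b_w)}$, and $b_{j-1}=O(b_j^2)$ gives $b_0=O((\log n)^{2^w})$. □

### 4.3 Free games

For the games of Sect. 2.3, the two arguments give the same exponent.

**Corollary 1** *Fix $r\ge1$, $\varepsilon>0$ and the numbers of questions and players. The value of a free game of depth $r$ and size $n$ can be approximated within an additive $\varepsilon$ in randomized time $\exp(O((\log n)^{2^r}))$. Under the randomized ETH, for each $r$ these constants can be chosen so that time $\exp(O((\log n)^\alpha))$ does not suffice for any $\alpha<2^r$.*

*Proof* Take the questions as variables and put $Z=1$. A strategy labels each assignment to a view with the answers of the players who have that view. These labels have $O(\log n)$ bits, and all loads are at most the number of players.

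Let the first coordinate of the score indicate a win, using default answers where labels are missing or malformed, and let the second coordinate be zero. Apply Lemma 5 $r$ times, starting from an optimal strategy, with $\delta=\min(\varepsilon,1/3)/r$. Then enumerate the final labels, decode them and evaluate the resulting strategies exactly.

For the lower bound, use the game of Lemma 1, which is won when all tests accept. Its table has size $\exp(O(h\log N))$. Its value is 1 if the formula is satisfiable, and is bounded away from 1 otherwise. □

For $r=1$ this is the exponent 2 of Aaronson et al. (2014).

## 5 Conclusions

We have studied how the length of proofs affects the cost of selecting them nearly optimally. For explicitly listed proofs of any fixed length $w$, the ratio $1-1/e$ can be raised to $1-\varepsilon$ in randomized quasi-polynomial time. When negated facts are allowed, $w\ge3$ and $\varepsilon$ is small, the randomized ETH places the best exponent of $\log n$ between $2^{w-2}$ and $2^w$. In particular, it rules out a polynomial-time approximation scheme already for proofs of three literals.

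The exact exponent within this factor of four remains open. The lower bound uses negation and makes no claim about programs without it. The constants in k-ε-optimal are far too large for practical use, and we have not implemented it.
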